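# Each group pays only for its own corruptions: oracle-efficient online multi-group learning on arbitrary streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online multi-group learning with infinite classes of groups and hypotheses that are accessed through an optimization oracle. Existing guarantees require the whole stream of contexts to be i.i.d. or smooth, so the guarantee for one group depends on the good behavior of everyone outside it. We remove this dependence. The stream may be generated by any adaptive adversary, and a group pays only for the non-smooth rounds that fall inside it. With samples from a base measure, every group whose own contexts are smooth has regret $\tilde O(\sqrt T)$, even if all other rounds are adversarial. The bound adapts to the size of the group and matches the best known oracle-efficient rate for a single group on a fully smooth stream. Without computational constraints, the same method attains the statistically optimal rate up to logarithmic factors. Finally, with no information about any distribution, a second oracle-efficient algorithm gives every such group regret $\tilde O(T^{6/7})$. All three results hold for arbitrary VC classes and adversarial labels.

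## 1 Introduction

In online multi-group learning [BL20], a learner predicts labels for a sequence of $T$ contexts. It is judged separately on each group $g$ in a collection $\mathcal G$ of overlapping subsets of the context space. On the rounds that belong to $g$, it should do nearly as well as the hypothesis in $\mathcal H$ that is best for those rounds.

Deng, Hsu, and Liu [DHL24] showed how to achieve this for infinite $\mathcal G$ and $\mathcal H$ with an oracle that optimizes over group–hypothesis pairs. Some restriction on the contexts is needed: thresholds cannot be learned from adversarial contexts, and even finite classes cannot be learned from them oracle-efficiently [HK16]. Their main theorem therefore assumes that every context is drawn from a smooth distribution.

These obstructions only show that a group cannot be protected when *its own* contexts are adversarial. They leave open whether a group should suffer because of contexts outside it. This matters for the applications that motivate the model. A lender may serve a subpopulation of ordinary applicants while receiving a flood of fabricated applications elsewhere. A promise to that subpopulation is worth much less if outsiders can void it. We therefore ask:

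> Can an efficient learner protect every group whose own contexts are well behaved, without knowing which groups these are, and with no assumption on the rest of the stream?

We show that it can.

### 1.1 Summary of Results

Nature may follow any adaptive strategy. For the analysis only, rounds are marked as clean or corrupted, in any way that makes the clean part $\sigma$-smooth with respect to a base measure $\mathcal B$ (Definition 4.1). Let $T_g$ be the number of rounds in $g$, and let $C_g$ be the number of corrupted rounds in $g$. Let $d$ bound the VC dimensions of $\mathcal G$ and $\mathcal H$. Each bound below holds with high probability for all groups at once.

1. **Oracle-efficient learning on arbitrary streams (Theorem 4.2).** With samples from $\mathcal B$, the regret on $g$ is
$$\tilde O\big(\sqrt d\,(T_g\Lambda_g)^{1/4}+d\big)+2C_g,\qquad \Lambda_g:=T\,\mathcal B(g)/\sigma .$$
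Corruptions outside $g$ do not appear in the bound. The leading term is at most $\tilde O(\sqrt{dT}\sigma^{-1/4})$, the rate of [HHSY22] for one group and no corruptions. It is $\tilde O(\sqrt{dT_g})$ when $\Lambda_g=O(T_g)$. For such groups this also gives the size-dependent regret for infinite classes that [DHL24] asked for.

2. **The optimal statistical rate (Theorem 5.1).** If computation is unrestricted, the regret is $\tilde O(\sqrt{dT_g})+2C_g$, with logarithmic dependence on $1/\sigma$. Both terms are necessary.

3. **An unknown base measure (Theorem 5.2).** An oracle-efficient learner that knows neither $\mathcal B$ nor $\sigma$ has regret $\tilde O(d^{1/7}T^{6/7}\sigma^{-1/2})+2C_g$. Each group may use its own base measure in this bound. In particular, every group whose members are drawn i.i.d. from some distribution has sublinear regret.

| Work | Contexts | Samples from $\mathcal B$ | Regret on $g$ | Oracle-efficient |
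|---|---|---|---|---|
| [BL20] | arbitrary | no | $\sqrt{T_g\log\lvert\mathcal G\rvert\lvert\mathcal H\rvert}$ (finite classes) | no |
| [DHL24] | all smooth | yes | $\sqrt{dT/\sigma}$ | yes |
| [HHSY22] | all smooth | yes | $\sqrt{dT}\sigma^{-1/4}$ (one group) | yes |
| [VBRS26] | all smooth | no | $d\sqrt{T/\sigma}$ (one group) | yes |
| [Oko26] | all i.i.d. | no | $\sqrt{dT}$ | yes |
| Theorem 4.2 | **arbitrary** | yes | $\sqrt d(T_g\Lambda_g)^{1/4}+d+C_g$ | yes |
| Theorem 5.1 | **arbitrary** | yes | $\sqrt{dT_g}+C_g$ | no |
| Theorem 5.2 | **arbitrary** | no | $d^{1/7}T^{6/7}\sigma^{-1/2}+C_g$ | yes |

*Table 1: Regret bounds, up to logarithmic factors.*

The main new tool is a system of *charges and refunds* for follow-the-perturbed-leader (FTPL). A context that would destabilize the algorithm triggers a charge on the groups that contain it. Every group also receives a refund that covers the charges it would pay on smooth data. Section 4.2 describes the construction.

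### 1.2 Related Work

Blum and Lykouris [BL20] reduce online multi-group learning to sleeping experts [FSSW97]. Acharya et al. [AAK+24] avoid enumerating $\mathcal H$, and [DHL24] avoid enumerating either class, building on the multi-objective framework of [LNPR22]. Okoroafor [Oko26] obtains $\tilde O(\sqrt{dT})$ regret for i.i.d. contexts from an unknown distribution, using the FTPL algorithm of [BH26]. The batch problem is studied in [RY21, TH22, GKR22]. We keep the oracle and the game structure of [DHL24].

Smoothed online learning with a known base measure is treated in [HRS21, BDGR22, HHSY22], and with an unknown one in [BRS24, Bla24, VBRS26]. All of these works require smoothness on the whole context space in every round.

The closest model with unlimited corruptions is prediction under adversarial injections [GHMS23, EG26, YB26, BEG+26, Mon26]. There the clean points are i.i.d., and the learner may abstain for free on injected points. Our learner never abstains, and its clean points need only be smooth. For that model, [BEG+26] leave open both oracle efficiency and the learnability of general VC classes under an unknown distribution and an adaptive adversary. Theorem 5.2 establishes both properties for the multi-group objective. It does not settle them for abstention.

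Our proofs use several known ideas: the potential-function view of FTPL [ALST14], offset Rademacher bounds [LRS15], and the decoupling argument of [XFB+23, BRS24]. The update for the charges resembles adaptive conformal inference [GC21], and averaging its iterates resembles the fixed points in expectation of [ZAFS24]. Discarding points on which similar predictors disagree, as in Section 5, goes back to [GKKM20].

## 2 Preliminaries

### 2.1 Notation

The context space is $\mathcal X$ and the label space is $\mathcal Y=\{-1,1\}$. We identify sets with their indicator functions, and write $\mu(\varphi)=\int\varphi\,d\mu$ and $z_+=\max\{z,0\}$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

A class of sets has *growth exponent* $v$ if it has at most $(n+1)^v$ traces on any $n$ points. The classes $\mathcal G\subseteq2^{\mathcal X}$ and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have VC dimension at most $d\ge1$, and hence growth exponent $d$. To avoid measurability issues, we take them to be countable.

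### 2.2 Online Multi-Group Learning

Fix a loss $\ell:\mathcal Y^2\to[0,1]$. Round $t\in[T]$ proceeds as follows.

1. Nature draws $(x_t,y_t)$ and shows $x_t$.
2. The learner chooses a distribution $q_t$ on $\mathcal Y$ and predicts $\hat y_t\sim q_t$.
3. Nature shows $y_t$.

Nature may use everything that happened before round $t$, including the learner's random draws. Given this past, Nature's move is independent of the learner's fresh randomness. The regret on $g$ is
$$\mathrm{Reg}_T(\mathcal H,g)=\max_{h\in\mathcal H}\sum_{t=1}^Tg(x_t)\big(\ell(\hat y_t,y_t)-\ell(h(x_t),y_t)\big).$$

Let $\bar\ell_t=\sum_aq_t(a)\ell(a,y_t)$. Define the *reward* of label $a$ and the sampling error by
$$r_t(a)=\bar\ell_t-\ell(a,y_t),\qquad \zeta_t=\ell(\hat y_t,y_t)-\bar\ell_t .$$
Both lie in $[-1,1]$. With $f_a=g\cap h^{-1}(a)$, the regret to $h$ on $g$ equals
$$\sum_{a\in\mathcal Y}\sum_tf_a(x_t)r_t(a)+\sum_tg(x_t)\zeta_t. \tag{1}$$

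Our learners use the sleeping-experts rule. They form weights $P(a)\ge0$ and take $q_t\propto P$, with $q_t$ arbitrary if $P=0$. For either value of $y_t$, this gives
$$\sum_aP(a)r_t(a)=0. \tag{2}$$

### 2.3 Group Oracle-Efficiency

**Definition 2.1 ($(\mathcal G,\mathcal H)$-oracle).** Given points $z_i\in\mathcal X$ and weights $w_{i,a}\in\mathbb R$, the oracle returns a pair $(g,h)$ that maximizes $\sum_ig(z_i)w_{i,h(z_i)}$.

This is an instance of the oracle of [DHL24] with zero approximation error.

Let $\mathcal F$ consist of the empty set and all sets $g\cap h^{-1}(a)$. It has growth exponent $4d$. For $x\in\mathcal X$, define $e_x:\mathcal F\to\{0,1\}$ by $e_x(f)=f(x)$. A *score* is a finite linear combination of the functions $e_x$. Two oracle calls maximize any score over $\mathcal F$.

## 3 Warm-up: How Corruptions Spread

Let $\mathcal X=[0,1]\cup\{o\}$, with two groups, $[0,1]$ and $\{o\}$. Hypotheses are thresholds on $[0,1]$ with either label at $o$. The loss is zero-one, and $\mathcal B$ is the point mass at $o$.

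For the first $3T/4$ rounds, Nature runs a binary search in $[0,1]$ with random labels. Every learner accumulates regret about $3T/8$ on that group. For the last $T/4$ rounds, Nature presents $o$ with a fixed label $y$.

The algorithm of [DHL24] samples pairs that maximize past regret plus a perturbation of size $\tilde O(\sqrt T)$. The regret on $\{o\}$ never exceeds $T/4$. So with high probability, every pair sampled in the last phase has group $[0,1]$, and the prediction at $o$ is left to tie-breaking. For one of the two values of $y$, the group $\{o\}$ suffers linear regret, although its data could hardly be simpler.

With two disjoint groups, one could run separate learners. With infinitely many overlapping groups, even the usual inefficient argument fails. That argument replaces $g$ by a nearby member $g^\circ$ of a finite net, but now Nature may put half of the stream in $g^\circ\setminus g$. Approximating groups from inside does not help in general, because the bracketing numbers of a VC class can grow arbitrarily fast [vH13].

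## 4 Group Oracle-Efficiency with Arbitrary Contexts

### 4.1 Smooth Markings

**Definition 4.1.** Let $\mathcal B$ be a probability measure on $\mathcal X$ and let $\sigma>0$. A *$\sigma$-smooth marking* is a sequence of bits $b_t$, drawn by Nature along with $(x_t,y_t)$, such that almost surely
$$\nu_t(A):=\Pr[\,b_t=1,\ x_t\in A\mid\text{past}\,]\le\mathcal B(A)/\sigma\qquad\text{for all measurable }A.$$
Round $t$ is *clean* if $b_t=1$ and *corrupted* otherwise. For a set $f$, let
$$T_f=\sum_tf(x_t),\qquad C_f=\sum_t(1-b_t)f(x_t).$$

The learner never sees the marks. Every strategy of Nature admits a marking, for example $b_t\equiv0$, and our bounds hold for each marking. Three cases are worth noting.

- The usual smoothed setting is $b_t\equiv1$.
- If Nature inspects a smooth draw and may then replace it, mark the replaced rounds as corrupted.
- If the context distributions are smooth on an unknown region $U$ and arbitrary elsewhere, take $b_t=\mathbf 1\{x_t\in U\}$. Then $C_g=0$ for every $g\subseteq U$.

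We allow $\sigma>1$, which is useful when clean rounds are rare. Labels are unrestricted in all rounds.

### 4.2 Algorithm for Arbitrary Contexts

A *perturbation* is a random function $\xi:\mathcal F\to\mathbb R$ that takes finitely many values and has $\mathbb E\max_f|\xi(f)|<\infty$. For a score $L$, define
$$\Phi(L)=\mathbb E\max_{f\in\mathcal F}\big(L(f)+\xi(f)\big),\qquad \phi_{L,x}(z)=\Phi(L+ze_x)-\Phi(L).$$
The potential $\Phi$ is convex. The function $\phi_{L,x}$ is convex, nondecreasing, $1$-Lipschitz, and zero at zero.

**Main algorithm.** The learner runs several $(\mathcal G,\mathcal H)$-players. Each has a label $a$, an offset $\eta\in(0,1]$, a weight $\kappa\in(0,1]$, a guess $\hat\sigma$ of the smoothness, and a perturbation. Each maintains a score, starting from $L_0=0$.

> **Algorithm 1: round $t$ of one player, with sample size $M$**
>
> 1. Set $c^1\equiv0$. For $k=1,\dots,T$:
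>    - Draw $W_1,\dots,W_M\sim\mathcal B$. Set $R^k=\frac{2}{\hat\sigma M}\sum_jc^k(W_j)e_{W_j}$ and $L^k=L_{t-1}+R^k$.
>    - Draw $M$ perturbations. Let $\hat\phi^k_x$ be $\phi_{L^k,x}$ with the expectation replaced by the average over these draws.
>    - Define the following functions of $x$:
> $$\begin{aligned}V^k(x)&=\tfrac12\hat\phi^k_x\big(1-\eta-c^k(x)\big)+\tfrac12\hat\phi^k_x\big(-1-\eta-c^k(x)\big),\\ p^k(x)&=\tfrac12\hat\phi^k_x\big(1-\eta-c^k(x)\big)-\tfrac12\hat\phi^k_x\big(-1-\eta-c^k(x)\big),\\ c^{k+1}(x)&=\big(c^k(x)+V^k(x)\big)_+.\end{aligned}$$
> 2. Let the *charge* $c_t$, the *refund* $R_t$, and the *vote* $p_t$ be the averages of $c^k$, $R^k$, and $p^k$ over $k\in[T]$.
> 3. Observe $x_t$ and report $p_t(x_t)\ge0$.
> 4. After $y_t$ is shown, set $L_t=L_{t-1}+R_t+\big(r_t(a)-\eta-c_t(x_t)\big)e_{x_t}$.

Indexing the players by $i$, the learner predicts with
$$q_t(a)\propto\sum_{i:\,a_i=a}\kappa_i\,p_{t,i}(x_t).$$
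The functions in step 1 are evaluated only where needed, using the stored draws. If the perturbations are scores, evaluating all of these functions at one point takes $O(TM)$ oracle calls. A player therefore makes $O(T^2M^2)$ calls per round.

**Parameters.** Fix $\delta\in(0,1)$ and a lower bound $\sigma_0\le1$ on the smoothness, which we take to be a power of two. Put $\iota=\log(4dT/(\sigma_0\delta))$. Run one player for each label and each choice of powers of two $\eta,\kappa\in[1/(2T),1]$ and $\hat\sigma\in[\sigma_0,T]$. This gives $J=O(\iota^3)$ players. The perturbation is
$$\xi=\sum_{j=1}^n(2\epsilon_j-\kappa)e_{Z_j},\qquad n=\Big\lfloor\frac{T\kappa}{\hat\sigma\eta}\Big\rfloor, \tag{3}$$
where the $Z_j\sim\mathcal B$ and the uniform signs $\epsilon_j$ are independent. Let $M$ be a sufficiently large constant times $(JTd/(\sigma_0\delta))^3$.

**Theorem 4.2.** The learner above makes $\mathrm{poly}(T,d,1/\sigma_0,1/\delta)$ oracle calls of polynomial size. For every strategy of Nature and every $\sigma$-smooth marking with $\sigma\in[\sigma_0,T]$, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy
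$$\mathrm{Reg}_T(\mathcal H,g)\le O\Big(\iota^2\sqrt d\,(T_g\Lambda_g)^{1/4}+d\iota^4\Big)+2C_g,\qquad\Lambda_g=\frac{T\,\mathcal B(g)}\sigma .$$

The algorithm does not depend on the marking, so each group may use the marking that suits it. The next corollary shows that a group then receives the rate that [HHSY22] would give it on a stream of its own.

**Corollary 4.3.** Suppose that in every round, given the past, $x_t\in g$ with probability at most $\pi\in[1/T,1]$. Suppose also that, given $x_t\in g$, the context has density at most $1/\sigma_g$ with respect to $\mathcal B(\cdot\mid g)$, where $\sigma_g\mathcal B(g)\ge\sigma_0$. Then, whatever Nature does outside $g$, with probability at least $1-2\delta$,
$$\mathrm{Reg}_T(\mathcal H,g)\le\tilde O\big(\sqrt{d\pi T}\,\sigma_g^{-1/4}\big).$$

*Proof.* The marking $b_t=g(x_t)$ is smooth with $\sigma=\sigma_g\mathcal B(g)/\pi$. It gives $C_g=0$ and $\Lambda_g=\pi T/\sigma_g$. By a Chernoff bound, $T_g=O(\iota\pi T)$ with probability $1-\delta$. The regret is also at most $T_g$, so the additive term may be replaced by $\min\{T_g,d\iota^4\}\le\iota^2\sqrt{dT_g}$. ∎

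**Technical details.** The proof of Theorem 4.2, in Appendix B, deals with three difficulties.

First, the perturbed leader is stable only on average over $x\sim\mathcal B$, and Nature may now choose the least stable point in every round. The charge handles this. Subtracting $c_t(x_t)$ from every set that contains $x_t$ cancels the second-order growth of the potential at *every* point. Sets that do not contain $x_t$ pay nothing.

Second, a smooth group may be charged heavily. If the leader rarely contains $x$, then a charge at $x$ has little effect on the potential, so it must be large. We therefore refund to each set twice the largest expected charge it could incur on a clean round. The refund is cheap for the same reason that the charge is large: both affect the potential in proportion to the probability that the leader contains $x$. This probability cancels, and the refund costs only about $1/\sigma$ times the average instability under $\mathcal B$.

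Third, the refund moves the leader, which changes the charge that is needed. We do not solve this fixed-point problem. The update of $c^k$ telescopes at each point, so the averaged iterates satisfy the two inequalities that the proof requires.

## 5 Group-Wise Guarantees in Other Settings

**Unrestricted computation.** A different perturbation makes the dependence on smoothness logarithmic. It requires enumerating the traces of $\mathcal F$ on a sample.

**Theorem 5.1.** Run Algorithm 1 with the players of Appendix C. For every strategy of Nature and every $\sigma_0$-smooth marking, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy
$$\mathrm{Reg}_T(\mathcal H,g)\le O\big(\iota\sqrt{dT_g}\big)+2C_g .$$

In the worst case, this is optimal up to the factor $\iota$. Random labels on $d$ shattered points force expected regret $\Omega(\sqrt{dT_g})$ when $T_g\ge d$. The binary search of Section 3 forces expected regret $C_g/2$.

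**Unknown base measure.** Without $\mathcal B$, the learner cannot compute refunds. It can, however, decide after the fact which rounds to learn from. We process rounds in blocks and cap the gain that any one round can contribute to an update. A round is then discounted only if the update changes the predictor substantially at its context. Since each update changes the predictor little on past contexts, few clean rounds are discounted.

For a pair $(g,h)$, let $u_{g,h}(x)=\big(g(x)\mathbf 1\{h(x)=a\}\big)_{a\in\mathcal Y}\in\mathbb R^2$. Let $\mathcal K$ be the convex hull of these functions. Fix $\theta\in[1/T,1]$, and split $[T]$ into consecutive blocks $I_1,I_2,\dots$ of length $m=\lceil d/\theta^3\rceil$. The last block may be shorter. Define
$$\Gamma_t(u)=\langle r_t,u(x_t)\rangle,\qquad\|u\|_j^2=\sum_{t\in I_1\cup\dots\cup I_j}\|u(x_t)\|_2^2 .$$
Let $\psi$ be a concave function with derivative $\psi'(z)=\min\{1,(2-z/\theta)_+\}$.

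> **Algorithm 2.** Start from any $u_1\in\mathcal K$. For each block $j$:
>
> 1. For $t\in I_j$, predict with $q_t\propto u_j(x_t)$.
> 2. Let $G_j(u)=\sum_{t\in I_j}\psi(\Gamma_t(u))-\frac\theta2\|u-u_j\|_j^2$. Use the Frank–Wolfe method to find $u_{j+1}\in\mathcal K$ with
> $$\langle\nabla G_j(u_{j+1}),\,u-u_{j+1}\rangle\le\theta\quad\text{for all }u\in\mathcal K .$$

**Theorem 5.2.** Algorithm 2 makes $O(T/\theta^2)$ oracle calls per block. Fix any strategy of Nature, any probability measure $\mathcal B$, and any $\sigma$-smooth marking with $\sigma\le1$. Let $\iota=\log(4dT/(\sigma\delta))$. With probability at least $1-\delta$, all $g\in\mathcal G$ satisfy
$$\mathrm{Reg}_T(\mathcal H,g)\le O\bigg(\iota^2\Big(\theta T+\sqrt{\frac{dT}{\sigma\theta^5}}\Big)\bigg)+2C_g .$$

For $T\ge d$, the choice $\theta=(d/T)^{1/7}$ gives the bound in Table 1. If $\sigma$ is known, the choice $\theta=\min\{1,(d/(\sigma T))^{1/7}\}$ gives $\tilde O((d/\sigma)^{1/7}T^{6/7})+2C_g$. The proof is in Appendix D.

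Suppose, for example, that the members of $g$ are fresh draws from an unknown distribution $\mu_g$, arriving at times chosen by Nature. Then the theorem applies with $\mathcal B=\mu_g$, $b_t=g(x_t)$, $\sigma=1$, and $C_g=0$.

## 6 Conclusion and Future Work

The distributional assumption in oracle-efficient multi-group learning is needed only on the group being evaluated. With samples from a base measure, dropping it everywhere else costs only logarithmic factors in the best known regret bounds.

Two questions remain. We do not know whether $\sqrt T$ regret is possible with an unknown base measure, and we do not claim that the exponent $6/7$ is tight. Also, Algorithm 1 makes a large polynomial number of oracle calls, while one call per round suffices for a single group on a smooth stream.

## References

- [AAK+24] K. Acharya, E. R. Arunachaleswaran, S. Kannan, A. Roth, J. Ziani. Oracle efficient algorithms for groupwise regret. ICLR 2024.
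- [ALST14] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT 2014.
- [BDGR22] A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT 2022.
- [BEG+26] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579.
- [BH26] G. Buzaglo, E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760.
- [BL20] A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS 2020.
- [Bla24] M. Blanchard. Agnostic smoothed online learning without knowledge of the base measure. arXiv:2410.05124.
- [BRS24] A. Block, A. Rakhlin, A. Shetty. On the performance of empirical risk minimization with smoothed data. COLT 2024.
- [DHL24] S. Deng, D. Hsu, J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. arXiv:2406.05287.
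- [EG26] E. Edelman, S. Goel. Reliable abstention under adversarial injections: tight lower bounds and new upper bounds. arXiv:2602.20111.
- [FSSW97] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC 1997.
- [GC21] I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. NeurIPS 2021.
- [GHMS23] S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS 2023.
- [GKKM20] S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. NeurIPS 2020.
- [GKR22] I. Globus-Harris, M. Kearns, A. Roth. An algorithmic framework for bias bounties. FAccT 2022.
- [HHSY22] N. Haghtalab, Y. Han, A. Shetty, K. Yang. Oracle-efficient online learning for smoothed adversaries. NeurIPS 2022.
- [HK16] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC 2016.
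- [HRS21] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS 2021.
- [Jag13] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML 2013.
- [LNPR22] D. Lee, G. Noarov, M. Pai, A. Roth. Online minimax multiobjective optimization: multicalibeating and other applications. NeurIPS 2022.
- [LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT 2015.
- [Mon26] O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947.
- [Oko26] P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916.
- [RY21] G. Rothblum, G. Yona. Multi-group agnostic PAC learnability. ICML 2021.
- [TH22] C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML 2022.
- [VBRS26] S. Voitovych, A. Block, A. Rakhlin, A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499.
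- [vH13] R. van Handel. The universal Glivenko–Cantelli property. Probability Theory and Related Fields, 2013.
- [XFB+23] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR 2023.
- [ZAFS24] B. Zhang, I. Anagnostides, G. Farina, T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. NeurIPS 2024.

## A Uniform Deviations on Clean Rounds

Call a function *predictable* in round $t$ if it is determined by the past and by the draws that the learner makes before seeing $x_t$. Conditioning on those draws does not change the law of $(x_t,y_t,b_t)$. For $I\subseteq[T]$, write $N_I(f)=\sum_{t\in I}b_tf(x_t)$, and let $N=N_{[T]}$.

The next lemma adapts the net argument of [HRS21] to markings.

**Lemma A.1.** Let $\mathcal D$ be a countable class of sets with growth exponent $v\ge1$. Fix a $\sigma_0$-smooth marking with $\sigma_0\le1$, and predictable functions $c_t:\mathcal X\to[0,1]$. There is $E=O(v\log(4vT/(\sigma_0\delta)))$ such that, with probability at least $1-\delta$, the following hold for all $f\in\mathcal D$ and all intervals $I\subseteq[T]$:

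- (a) $\sum_{t\in I}b_tc_t(x_t)f(x_t)\le2\sum_{t\in I}\nu_t(c_tf)+E$;
- (b) $\sum_{t\in I}\nu_t(f)\le2N_I(f)+E$;
- (c) $\sum_tb_tf(x_t)\zeta_t\le\sqrt{E\,N(f)}+E$.

*Proof.* **A net.** Let $\varepsilon=1/\lceil6T/\sigma_0\rceil$. Suppose $Q$ sets in $\mathcal D$ have pairwise symmetric differences of $\mathcal B$-measure greater than $\varepsilon$. With positive probability they have distinct traces on $n=\lceil2\varepsilon^{-1}\log Q\rceil$ samples from $\mathcal B$. Thus $Q\le(n+1)^v$, which gives $\log Q=O(v\log(2v/\varepsilon))$. Take a maximal such family $\mathcal D_0$. Each $f\in\mathcal D$ then has some $f^\circ\in\mathcal D_0$ with $\mathcal B(f\triangle f^\circ)\le\varepsilon$.

**The net is accurate on clean rounds.** Let $P_k$ be the probability that $k$ samples from $\mathcal B$ all lie in a common set of the form $f\triangle f^\circ$. Extend the sample to $n=k/\varepsilon$ points. By Markov's inequality, a set that contains the first $k$ points, chosen from those points alone, contains at most $2k$ of the others with probability at least $1/2$.

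The sets $f\triangle f^\circ$ have at most $(n+1)^{2v}$ traces on the $n$ points. Under a random permutation, a trace of size at most $3k$ contains the first $k$ points with probability at most $(3\varepsilon)^k$. Therefore
$$P_k\le2(k/\varepsilon+1)^{2v}(3\varepsilon)^k.$$

Fix rounds $t_1<\dots<t_k$. By successive conditioning, the law of their contexts, restricted to the event that all of them are clean, is at most $\sigma_0^{-k}\mathcal B^{\otimes k}$. Hence
$$\Pr\big[\exists f:\ N(f\triangle f^\circ)\ge k\big]\le(T/\sigma_0)^kP_k\le2(k/\varepsilon+1)^{2v}2^{-k}.$$
This is at most $\delta/2$ for some $k=O(v\log(4vT/(\sigma_0\delta)))$.

**Concentration on the net.** If $X_t\in[0,1]$ has conditional mean $m_t$, then both
$$\exp\Big(\sum_t\big(X_t-(e-1)m_t\big)\Big)\quad\text{and}\quad\exp\Big(\sum_t\big((1-1/e)m_t-X_t\big)\Big)$$
are supermartingales. Markov's inequality and a union bound over $\mathcal D_0$ and the intervals give (a) and (b) on the net.

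The variable $\zeta_t$ has mean zero given the past and $(x_t,y_t,b_t,q_t)$. So $\exp\big(\sum_tb_tf(x_t)(\lambda\zeta_t-\lambda^2/2)\big)$ is a supermartingale. Take a union bound over $\mathcal D_0$ and $\lambda\in\{j^{-1/2}:j\in[T]\}$, and then choose the best $\lambda$. This gives (c) on the net. We allot failure probability $\delta/2$ to this step.

Finally, replacing $f$ by $f^\circ$ changes each sum over clean rounds by at most $k$, and each sum of $\nu_t$-integrals by at most $T\varepsilon/\sigma_0\le1$. Enlarging $E$ by a constant factor completes the proof. ∎

Part (c) with $\mathcal D=\mathcal G$ bounds the last term of (1):
$$\sum_tg(x_t)\zeta_t\le O\big(\sqrt{d\iota N(g)}+d\iota\big)+C_g\qquad\text{for all }g\in\mathcal G. \tag{4}$$

## B Proof of Main Theorem 4.2

### B.1 One round of one player

For a player with offset $\eta$, define
$$S_L(x)=\max_{0\le c\le1-\eta}\Big(\tfrac12\phi_{L,x}(1-\eta-c)+\tfrac12\phi_{L,x}(-1-\eta-c)+\phi_{L,x}(c)\Big)_+ .$$
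The player's *instability* is $s=\sup_L\mathcal B(S_L)$, where $L$ ranges over all scores. The next lemma makes no assumption on Nature.

**Lemma B.1.** Suppose $\hat\sigma\ge\sigma_0$. The charge $c_t$ is predictable and takes values in $[0,1]$. There is a random variable $\mathcal E_t\ge0$ with $\mathbb E\mathcal E_t=O\big(\sigma_0^{-1}\sqrt{d\log(2M)/M}\big)$ such that
$$\Phi(L_t)-\Phi(L_{t-1})\le p_t(x_t)r_t(a)+\frac{2s}{\hat\sigma}+\frac1T+\mathcal E_t, \tag{5}$$
$$R_t(f)\ge\frac2{\hat\sigma}\mathcal B(c_tf)-\mathcal E_t\qquad\text{for all }f\in\mathcal F. \tag{6}$$

*Proof.* Write $\phi^k_x=\phi_{L^k,x}$ and $r=r_t(a)$. Predictability is immediate from the algorithm.

**Range of the charges.** The function $\hat\phi_x^k$ is nondecreasing, $1$-Lipschitz, and zero at zero. So $c^k\le1-\eta$ implies $V^k\le(1-\eta-c^k)/2$. By induction, $0\le c^k\le1-\eta$ for all $k\le T+1$.

**Sampling errors.** Let $\varepsilon_k(x)$ be the larger of $|\hat\phi_x^k(z)-\phi_x^k(z)|$ over the two values $z=\pm1-\eta-c^k(x)$. Let
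$$\varepsilon_k'=\sup_{f\in\mathcal F}\Big|R^k(f)-\frac2{\hat\sigma}\mathcal B(c^kf)\Big|.$$

The perturbations of iteration $k$ are drawn after $c^k$ and $L^k$ are fixed, and they are independent of $x_t$. Each estimate averages $M$ independent variables bounded by $2$. So $\varepsilon_k(x_t)$ and $\mathcal B(\varepsilon_k)$ each have mean at most $4/\sqrt M$.

The points $W_j$ are drawn after $c^k$ is fixed. Symmetrization and Massart's finite class lemma give $\mathbb E\varepsilon'_k=O\big(\sigma_0^{-1}\sqrt{d\log(2M)/M}\big)$. Set
$$\mathcal E_t=\frac1T\sum_{k=1}^T\Big(\varepsilon_k(x_t)+\frac2{\hat\sigma}\mathcal B(\varepsilon_k)+\varepsilon_k'\Big).$$
This has the stated mean, and (6) follows by averaging over $k$.

**The charge controls the new context.** The score $L_t$ is the average over $k$ of $L^k+(r-\eta-c^k(x_t))e_{x_t}$. Use the convexity of $\Phi$, and then the convexity of $\phi_{x_t}^k$ between the cases $r=-1$ and $r=1$. This gives
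$$\Phi(L_t)\le\frac1T\sum_k\Big(\Phi(L^k)+V^k(x_t)+r\,p^k(x_t)+\varepsilon_k(x_t)\Big). \tag{7}$$
Since $V^k\le c^{k+1}-c^k$ pointwise,
$$\sum_kV^k(x)\le1\qquad\text{for every }x. \tag{8}$$

**The refund is cheap.** Let $\hat f$ maximize $L^k+\xi$ for a fresh perturbation $\xi$. Using $\hat f$ as a candidate in the definition of $\Phi$ gives two inequalities:
$$\Phi(L_{t-1})\ge\Phi(L^k)-\mathbb E_\xi R^k(\hat f),\qquad\phi^k_x(z)\ge z\,\mathbb E_\xi\hat f(x).$$
Combining them,
$$\Phi(L^k)-\Phi(L_{t-1})\le\frac2{\hat\sigma}\int\phi_x^k\big(c^k(x)\big)\,d\mathcal B(x)+\varepsilon_k'. \tag{9}$$

By the definition of $S_L$,
$$c^k(x)+V^k(x)\le c^k(x)-\phi^k_x\big(c^k(x)\big)+S_{L^k}(x)+\varepsilon_k(x).$$
The right side is nonnegative, because $\phi^k_x(c)\le c$ for $c\ge0$. It therefore also bounds $c^{k+1}(x)$. Sum over $k$ and use $c^1=0\le c^{T+1}$ to obtain
$$\sum_k\phi^k_x\big(c^k(x)\big)\le\sum_k\big(S_{L^k}(x)+\varepsilon_k(x)\big). \tag{10}$$

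Integrate (10) against $\mathcal B$ and insert it into the average of (9). Together with (7) and (8), this proves (5). ∎

### B.2 A meta-theorem

**Theorem B.2.** Run $J=O(\iota^3)$ players, with $M$ as in Section 4.2. Suppose that every player has $\hat\sigma\ge\sigma_0$ and satisfies
$$\mathbb E\,\xi(\emptyset)=0,\qquad\Phi(0)+\frac{2Ts}{\hat\sigma}=O\Big(\frac{d\iota}\kappa\Big). \tag{11}$$
Fix a $\sigma$-smooth marking with $\sigma\ge\sigma_0$. There is $D=O(Jd\iota)$ such that, with probability at least $1-\delta/2$, every player with $\hat\sigma\le\sigma$ and every $f\in\mathcal F$ satisfy
$$\sum_tf(x_t)r_t(a)\le\eta T_f+\frac D\kappa-\mathbb E\,\xi(f)+C_f. \tag{12}$$

*Proof.* By the choice of $M$ and Markov's inequality, the errors $\mathcal E_t$ of all players in all rounds sum to at most $1$, except with probability $\delta/4$.

Multiply (5) by $\kappa_i$, and sum over players and rounds. In each round, the terms $\kappa_ip_{t,i}(x_t)r_t(a_i)$ sum to zero by (2). So (11) gives
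$$\sum_i\kappa_i\Phi_i(L_{T,i})\le O(Jd\iota).$$
For every score $L$ and every $f$, we have $\Phi(L)\ge L(f)+\mathbb E\xi(f)$. Taking $f=\emptyset$ shows that all potentials are nonnegative. Consequently, each player satisfies
$$L_T(f)\le\frac{O(Jd\iota)}\kappa-\mathbb E\xi(f)\qquad\text{for all }f\in\mathcal F. \tag{13}$$

Apply Lemma A.1(a) to $\mathcal F$ and each player's charges, with failure probability $\delta/(4J)$. If $\hat\sigma\le\sigma$, then $\nu_t\le\mathcal B/\hat\sigma$. Using (6),
$$\sum_tc_t(x_t)f(x_t)\le C_f+\frac2{\hat\sigma}\sum_t\mathcal B(c_tf)+O(d\iota)\le C_f+\sum_tR_t(f)+O(d\iota).$$
Thus the refunds cover the charges on clean rounds, and
$$L_T(f)\ge\sum_tf(x_t)r_t(a)-\eta T_f-C_f-O(d\iota).$$
Comparing this with (13) proves (12). ∎

### B.3 Instantiating the meta-theorem

We use the following standard offset bound. Suppose that $\chi_1,\dots,\chi_n$ are independent and $\mathbb Ee^{\lambda\chi_j}\le1$ for some $\lambda>0$. Then, for any family of $Q$ subsets $I\subseteq[n]$,
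$$\mathbb E\max_I\sum_{j\in I}\chi_j\le\frac1\lambda\log\sum_I\mathbb Ee^{\lambda\sum_{j\in I}\chi_j}\le\frac{\log Q}\lambda. \tag{14}$$

**Lemma B.3.** The perturbation (3) satisfies
$$\mathbb E\xi(f)=-\kappa n\mathcal B(f),\qquad\Phi(0)\le\frac{8d\log(n+1)}\kappa,\qquad s\le\frac{18d\log(n+2)}{\eta(n+1)}.$$

*Proof.* The first claim is immediate. The second follows from (14) with $\chi_j=2\epsilon_j-\kappa$ and $\lambda=\kappa/2$, conditionally on the points $Z_j$.

For the third claim, fix $L$, and break ties by a fixed enumeration of $\mathcal F$. Let $p_\pm(x)$ be the probability that the maximizer of $L+\xi+(\pm2-\kappa)e_x$ contains $x$. These are subgradients of $\phi_{L,x}$ at $2-\kappa\ge1$ and at $-2-\kappa\le-2$, respectively. So $p_-\le p_+$, and all slopes of $\phi_{L,x}$ on $[-2,1]$ lie in $[p_-,p_+]$.

For $0\le c\le1-\eta$, the expression in the definition of $S_L$ is therefore at most
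$$\frac{1-\eta+c}2\,p_+-\frac{1+\eta+c}2\,p_-=\frac{1-\eta+c}2(p_+-p_-)-\eta p_-\le p_+-(1+\eta)p_- .$$
With $A=\{x:p_+(x)>(1+\eta)p_-(x)\}$, it follows that
$$\mathcal B(S_L)\le\int_A\big(p_+-(1+\eta)p_-\big)\,d\mathcal B.$$

Now take $n+1$ independent pairs $(Z_j,\epsilon_j)$, and let $\hat f$ maximize $L+\sum_{j\le n+1}(2\epsilon_j-\kappa)e_{Z_j}$. Put $\chi_j=1$ if $\epsilon_j=1$, and $\chi_j=-(1+\eta)$ otherwise. Given the $j$th pair, the other $n$ pairs form a copy of $\xi$. Hence
$$\frac{n+1}2\int_A\big(p_+-(1+\eta)p_-\big)d\mathcal B=\mathbb E\sum_j\mathbf 1_A(Z_j)\hat f(Z_j)\chi_j\le\mathbb E\max_{f\in\mathcal F}\sum_j\mathbf 1_A(Z_j)f(Z_j)\chi_j .$$

Hoeffding's lemma gives $\log\mathbb Ee^{\lambda\chi_j}\le-\lambda\eta/2+9\lambda^2/8$, which is zero at $\lambda=4\eta/9$. The set $A$ does not depend on the sampled pairs. So (14) bounds the right side by $9d\log(n+2)/\eta$. ∎

**Proof of Theorem 4.2.** We have $T\kappa/(\hat\sigma\eta)\le n+1$ and $n\le2T^2/\sigma_0$. Thus Lemma B.3 verifies (11), and all oracle queries have polynomial size. Theorem B.2 applies with $1\le D=O(d\iota^4)$. Also apply Lemma A.1 to $\mathcal G$, with $c_t\equiv1$ and failure probability $\delta/2$.

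Fix $g$, $h$, and $a$, and let $f=g\cap h^{-1}(a)$. Take the grid value $\hat\sigma\in(\sigma/2,\sigma]$. By (12), for all grid values of $\eta$ and $\kappa$,
$$\sum_tf(x_t)r_t(a)\le\eta T_g+\frac D\kappa+\frac{2\kappa^2\Lambda_g}\eta+C_f .$$

Let $H=\sqrt D(T_g\Lambda_g)^{1/4}+D$. If $H\ge T_g$, the left side is trivially at most $H$. Otherwise, round $H/T_g$ and $D/H$ down to powers of two to get $\eta$ and $\kappa$. Both lie in the grid, and
$$\eta T_g\le H,\qquad\frac D\kappa\le2H,\qquad\frac{2\kappa^2\Lambda_g}\eta\le\frac{4D^2T_g\Lambda_g}{H^3}\le4H .$$
Summing over the two labels, the first term of (1) is at most $14H+C_g$.

For the second term, Lemma A.1(a) gives
$$N(g)\le\min\{T_g,\ 2\Lambda_g+O(d\iota)\}\le\sqrt{2T_g\Lambda_g}+O(d\iota).$$
By (4), that term is at most $O\big(\sqrt{d\iota}\,(T_g\Lambda_g)^{1/4}+d\iota\big)+C_g$. Adding the two bounds proves the theorem. ∎

## C Proof of Theorem 5.1

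Run one player for each label and each power of two $\eta\in[1/(2T),1]$. Each uses $\kappa=\eta/4$ and $\hat\sigma=\sigma_0$. Thus $J=O(\iota)$.

Let $n=\lceil T/\sigma_0\rceil$. Draw an i.i.d. sample $Z$ from $\mathcal B$ whose length is uniform on $\{0,\dots,n-1\}$. Give each trace $\tau$ of $\mathcal F$ on $Z$ an independent standard Gumbel variable $\gamma_\tau$, shifted to have mean zero. The perturbation is $\xi(f)=\gamma_{f|_Z}/\kappa$. (Potentials that measure a class on a random sample also appear in [GHMS23, BEG+26].)

Then $\mathbb E\xi(f)=0$. By the Gumbel-max identity, $\Phi(L)=\mathbb EF_Z(L)$, where
$$F_Z(L)=\frac1\kappa\log\sum_\tau\exp\Big(\kappa\max_{f:\,f|_Z=\tau}L(f)\Big).$$
For any sample $Z$ of length at most $n$,
$$0\le F_Z(L)-\max_fL(f)\le\frac{4d\log(n+1)}\kappa. \tag{15}$$

Appending a point to $Z$ refines the partition into traces, so $\Delta(x):=\mathbb E[F_{(Z,x)}(L)-F_Z(L)]\ge0$. When $x\sim\mathcal B$, this difference telescopes over the length of $Z$. By (15),
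$$\mathcal B(\Delta)\le\frac{4d\log(n+1)}{\kappa n}.$$

Each trace on $(Z,x)$ determines $f(x)$. Let $\omega$ be the fraction of the sum in $F_{(Z,x)}(L)$ that comes from traces with $f(x)=1$. For $|z|\le2$,
$$F_{(Z,x)}(L+ze_x)-F_{(Z,x)}(L)=\frac1\kappa\log\big(1+\omega(e^{\kappa z}-1)\big)\le\omega(z+\kappa z^2).$$
Since $F_Z\le F_{(Z,x)}$, it follows that
$$\phi_{L,x}(z)\le\Delta(x)+(\mathbb E\omega)(z+\kappa z^2).$$

Insert this into the definition of $S_L$. The linear terms sum to $-\eta$, and the quadratic terms sum to at most $4\kappa=\eta$. Hence $S_L\le2\Delta$. Together with (15), this verifies (11).

Theorem B.2 now bounds the first term of (1) by $\eta T_g+O(d\iota^2)/\eta+C_g$ for every grid value $\eta$. If $T_g\le d\iota^2$, the theorem holds because the regret is at most $T_g$. Otherwise, choose $\eta$ within a factor of two of $\iota\sqrt{d/T_g}$, and add (4) with failure probability $\delta/2$. ∎

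## D Proof of Theorem 5.2

**Oracle calls.** The function $G_j$ depends on $u$ only through its values at past contexts, and these values range over a polytope. One oracle call maximizes a linear function over this polytope. Along any segment in $\mathcal K$, parametrized by $[0,1]$, the derivative of $G_j$ is Lipschitz with constant at most $4|I_j|/\theta+2\theta T=O(T/\theta)$.

For a concave function with such a constant $Q$, one of the first $k$ Frank–Wolfe iterates $u'$ satisfies $\max_u\langle\nabla G_j(u'),u-u'\rangle=O(Q/k)$ [Jag13, Theorem 2]. So $O(T/\theta^2)$ calls suffice.

If $m>T$, the claimed regret bound is trivial. Assume from now on that $m\le T$, so there are at most $2T/m$ blocks.

**Step 1: discounted regret is small on every sequence.** For $t\in I_j$, let $w_t=\psi'(\Gamma_t(u_{j+1}))\in[0,1]$. Since $z\psi'(z)\le\theta$ for all $z$, we have $w_t\Gamma_t(u_{j+1})\le\theta$. Expanding the stopping condition of Algorithm 2 gives, for every $u\in\mathcal K$,
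$$\sum_{t\in I_j}w_t\Gamma_t(u)\le2\theta|I_j|+\frac\theta2\Big(\|u-u_j\|_j^2-\|u-u_{j+1}\|_j^2-\|u_{j+1}-u_j\|_j^2\Big). \tag{16}$$
We have $\|u-u_j\|_j^2\le\|u-u_j\|_{j-1}^2+2|I_j|$, where $\|\cdot\|_0=0$. Summing (16) over blocks therefore yields
$$\sum_tw_t\Gamma_t(u)\le3\theta T.$$

The first term of (1) equals $\sum_t\Gamma_t(u_{g,h})$, and $\Gamma_t(u_{g,h})\le g(x_t)$. Hence
$$\sum_t\Gamma_t(u_{g,h})\le3\theta T+C_g+\#\{t:\ b_t=1,\ w_t<1\}. \tag{17}$$
It remains to count the discounted clean rounds.

**Step 2: discounted rounds lie in simple sets with few past contexts.** By (2), $\Gamma_t(u_j)=0$ for $t\in I_j$. Taking $u=u_j$ in (16) gives
$$\|u_{j+1}-u_j\|_j^2\le2m. \tag{18}$$
If $t\in I_j$ and $w_t<1$, then $\Gamma_t(u_{j+1}-u_j)>\theta$. This implies $\|u_{j+1}(x_t)-u_j(x_t)\|_\infty>\theta/2$.

Sample from the convex combination that defines $u_j$ and apply Hoeffding's inequality. This shows that some average $\tilde u_j$ of $k=O(\iota/\theta^2)$ functions $u_{g,h}$ is within $\theta/16$ of $u_j$, in both coordinates, at all of $x_1,\dots,x_T$. Define
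$$A_j=\{x:\ \|\tilde u_{j+1}(x)-\tilde u_j(x)\|_\infty>\theta/4\}.$$
This set has three properties.

- It contains the context of every discounted round in $I_j$.
- If $x_t\in A_j$, then $\|u_{j+1}(x_t)-u_j(x_t)\|_\infty>\theta/8$. By (18), at most $128m/\theta^2$ rounds in the first $j$ blocks have $x_t\in A_j$.
- It belongs to the fixed class $\mathcal D$ of all sets defined in this way from $2k$ pairs. This class has growth exponent $4dk$.

Apply Lemma A.1 to $\mathcal D$, with $\sigma_0=\sigma$, $c_t\equiv1$, and failure probability $\delta/2$. Here $E=O(d\iota^2/\theta^2)$. The lemma is uniform over $\mathcal D$, so it applies to the sets $A_j$ even though they are chosen in hindsight.

**Step 3: few clean rounds fall in these sets.** Let $\alpha_j\le m/\sigma$ be the density of $\sum_{t\in I_j}\nu_t$ with respect to $\mathcal B$. Let $\beta_j=1+\alpha_1+\dots+\alpha_j$, with $\beta_0=1$. Lemma A.1(b) gives
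$$\int_{A_j}\beta_j\,d\mathcal B\le1+\frac{256m}{\theta^2}+E=O\Big(\frac{d\iota^2}{\theta^5}\Big).$$
Pointwise, we also have
$$\sum_j\frac{\alpha_j^2}{\beta_j}\le\frac m\sigma\sum_j\log\frac{\beta_j}{\beta_{j-1}}\le\frac m\sigma\log\Big(1+\frac T\sigma\Big).$$
As in [XFB+23], the Cauchy–Schwarz inequality now gives
$$\sum_j\int_{A_j}\alpha_j\,d\mathcal B\le\Big(\sum_j\int_{A_j}\beta_j\,d\mathcal B\Big)^{1/2}\Big(\int\sum_j\frac{\alpha_j^2}{\beta_j}\,d\mathcal B\Big)^{1/2}=O\Big(\iota^{3/2}\sqrt{\frac{dT}{\sigma\theta^5}}\Big).$$

By Lemma A.1(a), the number of discounted clean rounds is at most
$$\sum_jN_{I_j}(A_j)\le2\sum_j\int_{A_j}\alpha_j\,d\mathcal B+\frac{2T}mE=O\bigg(\iota^2\Big(\sqrt{\frac{dT}{\sigma\theta^5}}+\theta T\Big)\bigg).$$

Substitute this into (17), and add (4) with failure probability $\delta/2$. Since $d\le m\le T$, the contribution of (4) is $O(\iota\sqrt{dT})+C_g$. This proves the theorem. ∎
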